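# A sharp trade-off between hidden states and fine-tuning for Zipf's law in Gibbs mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden variables can produce Zipf's law without fine-tuning. We ask how small such a variable can be. Consider a mixture of $L$ Gibbs distributions on a finite set, with arbitrary interactions and a common temperature. Suppose that rank times probability is constant within a factor $e^{\Delta}$ on a fixed window of log-rank width $W$, for a set of log-temperatures of measure $\delta$. We prove that $\Delta\ge \delta W/(2L^2+\delta L)-6$. For fixed $\delta$, a pairwise Ising model with size-dependent couplings achieves $\delta W/2L^2+O(1)$, so the leading constant is optimal. For $N$ spins and $W\propto N$, a bounded error over a fixed temperature range therefore takes of order $\sqrt N$ hidden states. It takes exponentially many if the hidden variable equilibrates with the spins. We also prove a logarithmic information bound for any hidden variable with a temperature-independent distribution. For conditionally independent spins we find the optimal error per spin, over the upper half of the ranking, exactly as $N\to\infty$.

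---

Measurements of many biological degrees of freedom at once, from antibody repertoires [1] to retinal populations [2], often give the same rank-frequency plot: the $r$-th most common state has probability roughly proportional to $1/r$. Mora and Bialek [3] observed that this behavior, Zipf's law, makes the entropy a linear function of the energy, a signature of criticality. Schwab, Nemenman and Mehta [4] then showed that no tuning is needed to produce it. When the parameters of a log-linear model fluctuate broadly and are averaged over, energy and entropy agree to leading order in the system size $N$.

Later work widened this mechanism. Aitchison, Corradi and Latham [5] extended it to discrete and high-dimensional hidden variables, and explained it as the stacking of many narrow energy distributions. Ngampruetikorn, Nemenman and Schwab [6] compared it with intrinsic criticality. In their models the spins carry $\frac12\log N$ nats about a broadly distributed field, and the rank plot becomes less Zipfian as the coefficient of $\log N$ falls.

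These results give sufficient conditions or treat particular models. To our knowledge, none gives a lower bound on the hidden variable that holds for all interactions. Counting narrow distributions cannot supply one, because a single interacting distribution may already be Zipfian. A general bound has to involve the amount of tuning as well.

Here we prove such a bound and show that its leading term is attained. For a function $F\ge0$ on a finite set $X$ and a real $u\ge1$, let $F[u]$ be its $\lceil u\rceil$-th largest value. A *window* is a range of integer ranks $r_0\le r\le r_1$, and its width is $W=\log(r_1/r_0)>0$. The *Zipf error* of a distribution $P$ on the window is

$$
\max_{r_0\le r\le r_1}\log\big(rP[r]\big)-\min_{r_0\le r\le r_1}\log\big(rP[r]\big). \tag{1}
$$

Logarithms are natural. Since log-rank plays the role of entropy, the equality of energy and entropy in Ref. [4] corresponds to an error $o(N)$ on a window with $W\propto N$.

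***A simple model —*** We begin with $N$ binary spins that are independent given a hidden variable with $L$ values. Each value may apply a different finite field to each spin, and the $L$ weights are arbitrary. Write $s(p)$ for the binary entropy and $D(m\|p)$ for the binary relative entropy.

**Theorem 1.** *Fix $L$. Among these models, the infimum of the Zipf error on $1\le r\le 2^{N-1}$ is $d_LN+o(N)$, where*

$$
d_L=\inf_{p_1,\dots,p_L\in(0,\frac12]}\ \max_{0\le m\le\frac12}\ \min_j D(m\|p_j). \tag{2}
$$

*Identical spins with equally likely hidden values achieve this rate. As $L\to\infty$, $L^2d_L\to\pi^2/32$.*

*Proof.* First take identical spins, each down with probability $p_j\le\frac12$ in hidden state $j$. A configuration with $mN$ down spins has probability $L^{-1}\sum_je^{-N[s(m)+D(m\|p_j)]}$, which is nonincreasing in $m$. The window involves only $m\le\frac12$, where the log-rank is $Ns(m)+O(\log N)$. Hence $\log(rP[r])=-N\min_jD(m\|p_j)+O(\log N)$, which gives the upper bound.

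For the lower bound we show that unequal fields do not help. A spin in a field of magnitude $h$ has minority probability $p=1/(1+e^{2h})$. For $\alpha>0$ put $\kappa_\alpha(p)=\log[p^\alpha+(1-p)^\alpha]$. Differentiating $\kappa_\alpha$ and $s$ with respect to $h$ gives

$$
\frac{d\kappa_\alpha}{ds}=\alpha\,\frac{\sinh[(1-\alpha)h]}{h}\,\frac{\cosh h}{\cosh\alpha h}.
$$

For $\alpha<1$ this is a product of positive increasing functions of $h$. For $\alpha>1$ it equals $-\alpha/\{h\coth[(\alpha-1)h]+h\tanh h\}$, which also increases with $h$. Since $s$ decreases with $h$, $\kappa_\alpha$ is a concave function of $s$. (Related extremal comparisons of Rényi entropies appear in Ref. [7].)

Let $Q$ be a product distribution, and write its entropy as $Ns(p)$ with $0<p\le\frac12$. By Jensen's inequality,

$$
u\,Q[u]^\alpha\le\sum_xQ(x)^\alpha\le e^{N\kappa_\alpha(p)}.
$$

For $m,p\in(0,\frac12)$, choose $\alpha$ so that $m=p^\alpha/[p^\alpha+(1-p)^\alpha]$. Then $\kappa_\alpha(p)=s(m)-\alpha[s(m)+D(m\|p)]$, and therefore

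$$
u\,Q[u]\le e^{-ND(m\|p)}\qquad\text{at }u=e^{Ns(m)}. \tag{3}
$$

The cases $m=0$ and $m=\frac12$ follow by letting $\alpha\to\infty$ and $\alpha\to0$. For $p=\frac12$, Eq. (3) is an equality.

Now let $P$ be a mixture of product distributions $Q_j$ with entropies $Ns(p_j)$. Fix $\epsilon>0$, take $m\le\frac12-\epsilon$ and $u=e^{Ns(m)}$, and put $r=L\lceil u\rceil$. For large $N$ this rank lies in the window. We have $P(x)\le\max_jQ_j(x)$, and at least $\lceil u\rceil$ of the top $r$ states share a maximizing $j$. By Eq. (3),

$$
rP[r]\le 2L\,e^{-N\min_jD(m\|p_j)}.
$$

The window has probability at least $\frac12$, so some rank in it has $rP[r]\ge1/(2N)$. The error is thus at least $N\min_jD(m\|p_j)-\log(4LN)$. We maximize over $m$, let $N\to\infty$, and then let $\epsilon\to0$. The last limit gives $d_L$, because $d_L\le\log2<1$ and $\min\{D(m\|p),1\}$ is uniformly continuous on $[\frac14,\frac12]\times(0,\frac12]$.

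To evaluate $d_L$, write $m=\sin^2\theta$ and $p=\sin^2\theta'$, with angles in $[0,\pi/4]$. As $\theta'-\theta\to0$ we have $D=(2+o(1))(\theta-\theta')^2$, uniformly for $\theta\ge\epsilon$. For all $\theta\le\theta'$ we also have $D\le(m-p)^2/[p(1-p)]\le4(\theta-\theta')^2$.

Take a grid with mesh $\ell$ on $[\epsilon,\pi/4]$ and mesh $\ell/3$ on $(0,\epsilon]$. It has $(\pi/4+2\epsilon)/\ell+O(1)$ points and achieves $(1+o(1))\ell^2/2$ in Eq. (2). Thus $\limsup L^2d_L\le\pi^2/32$. Conversely, Pinsker's inequality and the quadratic expansion show that a nearly optimal grid covers $[\epsilon,\pi/4]$ by $L$ intervals of radius $(1+o(1))\sqrt{d_L/2}$. Letting $\epsilon\to0$ gives the matching lower limit. ∎

The exponent $L^{-2}$ is familiar from approximating a convex function by $L$ affine functions [8], and from counting distinguishable distributions in a parametric family [9]. In those problems the shape of each piece is prescribed. We now drop that restriction.

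***A generic model —*** Let $X$ be any finite set, and let $H_1,\dots,H_L$ be arbitrary energy functions on it. The value $+\infty$ is allowed, provided each $H_g$ is finite somewhere. Consider

$$
P_T(x)=\sum_{g=1}^Lq_T(g)\,P_T(x|g),\qquad P_T(x|g)=\frac{e^{-H_g(x)/T}}{Z_g(T)}. \tag{4}
$$

For an extrinsic hidden variable the weights $q_T$ do not depend on $T$. We allow any measurable dependence, so they may even be retuned at each temperature.

Changing $T$ rescales all the couplings of a log-linear model by a common factor. A behavior that survives all small relative changes of the couplings must survive this one. It is also the test used in Fig. 1 of Ref. [4], where the width of the hidden field is rescaled. We measure a set $A$ of temperatures by its logarithmic measure $\int_AdT/T$.

**Theorem 2.** *Suppose that $P_T$ has Zipf error at most $\Delta$ on a fixed window of width $W$, for all $T$ in a set $A$ of logarithmic measure at least $\delta>0$. Then*

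$$
\Delta\ \ge\ \frac{\delta W}{2L^2+\delta L}-6. \tag{5}
$$

Heating moves each Gibbs distribution toward larger ranks. We will follow a path on which the temperature rises while the rank falls, and show that each hidden state can serve only a short part of it. This is a quantitative form of the fooling-set method of communication complexity [10].

For real $\rho\in[r_0,r_1]$, define the *share* $f_g(T,\rho)$ as the unweighted average of the posterior $P_T(g|x)$ over the $\lceil\rho\rceil$ most probable states. Ties are broken by a fixed order on $X$. The shares sum to one.

**Lemma.** *Let $0<f\le1$, let $T<T'$ belong to $A$, and let $2r_0/f\le\rho'<\rho\le r_1$. If $f_g(T,\rho)\ge f$ and $f_g(T',\rho')\ge f$, then*

$$
\log\frac{\rho}{\rho'}\ \tanh\Big(\frac12\log\frac{T'}{T}\Big)\le\Delta+\log\frac8{f^2}. \tag{6}
$$

*Proof.* Let $a_T$ be the minimum of $rP_T[r]$ on the window. For real $v\in[r_0,r_1]$,

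$$
\frac{a_T}{2v}\le P_T[v]\le\frac{a_Te^\Delta}{v}.
$$

Put $F_T(x)=q_T(g)P_T(x|g)=P_T(g|x)P_T(x)$, $u=f\rho/2$ and $u'=f\rho'/2$. Both $u$ and $u'$ lie in $[r_0,r_1]$.

Posteriors lie in $[0,1]$, so at least a fraction $f/2$ of the top $\lceil\rho\rceil$ states have $P_T(g|x)\ge f/2$. This gives the first inequality below, and $F_T\le P_T$ gives the second:

$$
F_T[u]\ge\frac f2\,\frac{a_T}{2\rho}=\frac{f^2}{8}\,\frac{a_T}{u},\qquad F_T[u']\le\frac{a_Te^\Delta}{u'}.
$$

The same bounds hold at $T'$ with $u$ and $u'$ exchanged. Writing $y=\log(\rho/\rho')$ and $\eta=\Delta+\log(8/f^2)$, we obtain

$$
\frac{F_T[u']}{F_T[u]}\le e^{y+\eta},\qquad\frac{F_{T'}[u']}{F_{T'}[u]}\ge e^{y-\eta}.
$$

The ranking of the mixture may change with temperature, but $F_T$ and $F_{T'}$ both rank the states by $H_g$. The two ratios are therefore $e^{G/T}$ and $e^{G/T'}$, where $G$ is the gap between the $\lceil u'\rceil$-th and $\lceil u\rceil$-th lowest values of $H_g$. Hence $T'(y-\eta)\le G\le T(y+\eta)$. Rearranging gives $y(T'-T)/(T'+T)\le\eta$, which is Eq. (6). ∎

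*Proof of Theorem 2.* By inner regularity and continuity in $\delta$, we may take $A$ compact. For $\theta\in[0,1]$, let $T(\theta)$ be the least $T\in A$ for which $A\cap(0,T]$ has logarithmic measure $\theta\delta$. Let $\rho(\theta)=r_1e^{-W\theta}$. For $\theta<\theta'$ we then have $\log[T(\theta')/T(\theta)]\ge\delta(\theta'-\theta)$.

Some hidden state $g$ has average share at least $1/L$ along this path. Let $\Theta_f$ be the set of $\theta$ at which its share is at least $f$, and let $|\Theta_f|$ be its Lebesgue measure. Then

$$
\int_0^1|\Theta_f|\,df\ge\frac1L. \tag{7}
$$

Define $\phi(\ell)=\delta W\ell^2/(2+\delta\ell)$ for $\ell\ge0$. Its derivative is $W[1-4/(2+\delta\ell)^2]$, so $\phi$ is increasing and convex, with slope at most $W$. Since $\tanh x\ge x/(1+x)$, we also have $\phi(\ell)\le W\ell\tanh(\delta\ell/2)$.

Remove from $\Theta_f$ the points with $\rho(\theta)<2r_0/f$. They have measure at most $W^{-1}\log(2/f)$. By the Lemma, any two remaining points satisfy $\phi(|\theta-\theta'|)\le\Delta+\log(8/f^2)$. The measure of a subset of the line is at most its diameter, so the bound on the slope gives

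$$
\phi(|\Theta_f|)\le\Delta+\log\frac8{f^2}+\log\frac2f.
$$

Integrating over $f$, and using Eq. (7) and Jensen's inequality, we find $\phi(1/L)\le\Delta+\log16+3<\Delta+6$. ∎

The window need not be fixed if one gives up a constant factor. For $N$ spins, every window of width $W\ge cN$ contains one of $O(1/c)$ fixed windows of width about $W/2$. We can apply Eq. (5) to the one used for the largest set of temperatures.

The Lemma also gives an exact count. *For fixed $L$, a sequence of models with $W\to\infty$ can have error $o(W)$, on a common window, at no more than $L$ fixed temperatures.* Suppose there were $L+1$ of them. Pair them, in increasing order, with ranks that decrease geometrically from $r_1$ to $2Lr_0$. At each pair some hidden state has share at least $1/L$, and one state must occur twice. Equation (6) with $f=1/L$ then forces $\Delta$ to be at least of order $W$.

This count is attained. Number the spin configurations $r=1,\dots,2^N$, and take equal weights and $H_g(r)=T_g\log r$. At each $T=T_g$ we have $1/[L(N+1)]\le rP_T[r]\le1$ at all ranks.

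The cost is far higher if the hidden variable *equilibrates* with the system, meaning $q_T(g)\propto Z_g(T)$. Then $P_T\propto\sum_ge^{-H_g/T}$, and this sum lies between $e^{-H/T}$ and $Le^{-H/T}$, where $H=\min_gH_g$. Let $G$ be the gap between the $r_0$-th and $r_1$-th lowest values of $H$. An error of at most $\Delta$ implies $|G/T-W|\le\Delta+\log L$. If this holds at two temperatures with ratio $e^\delta$, then

$$
\log L\ge W\tanh(\delta/2)-\Delta. \tag{8}
$$

For $W\propto N$, fixed $\delta$ and $\Delta=o(N)$, an equilibrated hidden variable therefore needs exponentially many states.

***An extremal model —*** Theorem 2 allows interactions of every order and retuned weights. We now show that neither is needed to reach its leading term.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $L,w\ge1$ be integers and $0<\delta\le w$. Put $W=w\log2$ and $\Delta_0=\delta W/2L^2$. There are pairwise Ising models, each with an $L$-valued hidden inverse temperature and $T$-independent weights, whose errors for all $T\in[1,e^\delta]$ are at most:*

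*(a) $\Delta_0+C$ on $2^w\le r\le2^{2w}$, with $N=6w$ spins;*

*(b) $\Delta_0+\log[L(w+1)]+1$ on $1\le r\le2^w$, with $N=2w$ spins;*

*(c) $C+2e^\delta$ on $1\le r\le2^{L^2}$, with $N=2\lceil e^\delta\rceil L^2$ spins.*

*The couplings may depend on $L$, $w$ and $\delta$.*

*Proof.* We use Kittel's molecular zipper [11], with a binding energy that varies along the chain. Its state counting is that of random typing [12]. Take variables $x_i,z_i\in\{0,1\}$ for $i=1,\dots,n$, set $x_{n+1}=0$, and for an increasing function $U$ let

$$
H=\sum_{i=1}^n[U(i)-U(i-1)]\,x_i+J\sum_{i=1}^n(1-x_i)(x_{i+1}+z_i). \tag{9}
$$

Hidden state $j$ has energy $\beta_jH$. We work at $J=\infty$. As $J\to\infty$, the probabilities converge uniformly on $[1,e^\delta]$, and their limits on the window are positive. A large finite $J$ therefore changes the error by less than one.

In an allowed configuration, $x_i=1$ exactly for $i\le k$, for some level $k\in\{0,\dots,n\}$. The variables $z_1,\dots,z_k$ are free and the other $z_i$ vanish. Level $k$ thus contains $2^k$ states of energy $U(k)-U(0)$. They occupy the ranks $2^k\le r<2^{k+1}$ in every component, and hence in the mixture. If $\pi_T(k)$ is the total probability of the level, then on these ranks

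$$
\pi_T(k)\le rP_T[r]<2\pi_T(k). \tag{10}
$$

It remains to make $\pi_T$ flat. Below, $b=\log2$, and $\asymp$ denotes equality up to absolute constant factors. We also use an elementary bound: if $\psi$ is unimodal with values in $[0,1]$, its sum over a progression of spacing $d$ is at most $1+d^{-1}\int\psi$, with the integral taken over the span of the progression.

*(a)* Take $n=3w$, $\lambda=\delta/w\le1$ and $U(k)=(b/\lambda)e^{\lambda k}$. Use equal weights and $\beta_j=e^{-\lambda c_j}$, with centers $c_j$ chosen below. Put $\tau=\lambda^{-1}\log T\in[0,w]$. Given $j$, level $k$ has probability $\psi(k-\tau-c_j)/Y_j$, where $Y_j$ normalizes and

$$
\psi(y)=\exp\Big[-\frac b\lambda\big(e^{\lambda y}-1-\lambda y\big)\Big].
$$

Let $a=\delta/L$ and $v=-\log(\sinh a/a)$. At both $t=v+a$ and $t=v-a$, the convex function $e^t-1-t$ equals

$$
a\coth a-1+\log\frac{\sinh a}{a}\le\frac{a^2}3+\frac{a^2}6=\frac{a^2}2.
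$$

The interval $I=\lambda^{-1}[v-a,v+a]$ therefore contains $0$ in its interior. Since $b/\lambda=W/\delta$, we have $\psi\ge e^{-\Delta_0}$ on $I$. Its length is $d=2w/L$, so we can choose the centers to make the intervals $c_j+I$ tile $[0,2w]$.

Put $\sigma=\min(w,\lambda^{-1/2})\ge1$. We have $e^t-1-t\le t^2$ for $|t|\le1$, and $e^t-1-t\ge\min(t^2,|t|)/3$ for all $t$. It follows that $\psi(y)\ge\frac12$ for $|y|\le\sigma$, and that $\int_{-3w}^{3w}\psi=O(\sigma)$. Each mode $c_j+\tau$ lies in $[0,n]$, so $Y_j\asymp\sigma$. Thus

$$
\pi_T(k)\asymp\frac{\Phi(k-\tau)}{L\sigma},\qquad\Phi(y)=\sum_j\psi(y-c_j).
$$

For $w\le k\le2w$, the argument $y=k-\tau$ lies in $[0,2w]$. The tiling gives $\Phi(y)\ge e^{-\Delta_0}$. At least $\lfloor\sigma/d\rfloor$ centers lie within $\sigma$ of $y$, so also $\Phi(y)\ge\frac12\lfloor\sigma/d\rfloor$. Combining these with the bound on unimodal sums,

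$$
\tfrac14e^{-\Delta_0}(1+\sigma/d)\le\Phi(y)\le O(1+\sigma/d).
$$

Together with Eq. (10), this proves (a).

*(b)* Use the same construction with $n=w$, and tile $[-w,w]$ instead. Now $Y_j\le w+1$, so $\pi_T(k)\ge e^{-\Delta_0}/[L(w+1)]$ at every level. The claim follows because $rP_T[r]\le1$.

*(c)* Take $n=\lceil e^\delta\rceil L^2$, $U(k)=bk^2/2$, $\beta_j=j^{-2}$, and weights proportional to $j$. Given $j$, the level has distribution proportional to $\exp[-b(k-c)^2/(2c)]$, where $c=Tj^2\in[1,n]$. Its normalizer is $\asymp\sqrt c$. With $j_0=\sqrt{k/T}$,

$$
\pi_T(k)\asymp\frac1{L^2\sqrt T}\sum_{j=1}^L\exp\Big[-\frac{bT}2(j-j_0)^2\Big(1+\frac{j_0}j\Big)^2\Big].
$$

The sum is at most an absolute constant. For $k\le L^2$ it includes the term $j=\max(1,\lceil j_0\rceil)$, which is at least $4^{-T}$. Equation (10) now gives (c). ∎

Theorems 2 and 3(a) determine the least number of hidden states, over all models and all positions of the window. For fixed $\delta$ and $1\ll\Delta\ll W$,

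$$
L_{\min}=(1+o(1))\sqrt{\frac{\delta W}{2\Delta}}. \tag{11}
$$

By (b), the same holds for windows starting at rank one when $\log W\ll\Delta\ll W$. By (c), the order $\sqrt W$ remains correct for such windows when $\Delta$ is a sufficiently large constant.

The other term in the denominator of Eq. (5) is needed too. For $\delta\gg L$ the leading term of the bound becomes $W/L$. This error is achieved at every temperature by mixing $L$ uniform distributions on geometrically growing blocks of ranks, weighted to form a staircase along $1/r$.

***Continuous hidden variables —*** The hidden variables of Ref. [4] take infinitely many values, so we measure their size by the mutual information $I_T$ between $g$ and $x$. Replace the sum in Eq. (4) by an integral against any probability measure $q$ that does not depend on $T$. Write $\Lambda=\log|X|$.

**Theorem 4.** *Suppose that $P_T$ has error at most $\Delta$ on a window of width $W$, for all $T$ in a set $A$ of logarithmic measure $\delta\in(0,1]$. Let $\mu_T$ be the total probability of the window. Then, on a subset of $A$ of logarithmic measure at least $\delta/2$,*

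$$
I_T\ \ge\ \mu_T\Big(\frac12\log\frac{\delta W^2}{\Lambda}-\Delta\Big)-4. \tag{12}
$$

*Proof.* Let $S_g(T)$ be the entropy of $P_T(\cdot|g)$. Under this distribution, the variance of $-\log P_T(x|g)$ is the heat capacity $dS_g/d\log T$. Since $0\le S_g\le\Lambda$, the $q$-average of this variance has integral at most $\Lambda$ over $\log T$. By Markov's inequality, that average is at most $2\Lambda/\delta$ on at least half of $A$.

Fix such a $T$ and drop the subscript. As $\delta W^2/\Lambda\le W$, the claim is trivial unless $W\ge1$ and $I\le\log W$, so assume both.

Put $E(x)=-\log P(x)$ and $\iota=\log[P(x|g)/P(x)]$. The inequality $\log t\le t/e$ shows that the negative part of $\iota$ has mean at most $1/e$. Hence $\langle|\iota|\rangle\le I+1\le2\sqrt W-1$. Since $E=-\log P(x|g)+\iota$ and $W\le\Lambda/\delta$,

$$
\langle|E-S_g|\rangle\le\sqrt{2\Lambda/\delta}+2\sqrt W-1\le B,\qquad B=\tfrac72\sqrt{\Lambda/\delta}-1. \tag{13}
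$$

Thus $g$ predicts the energy to within $B$ on average.

Zipf's law, on the other hand, spreads the energy out. Let $\Omega$ be the set of states in the window, and let $a$ be the minimum of $rP[r]$ there. Summing $P[r]\ge a/r$ gives $\mu\ge aW$. States of $\Omega$ with $E\in[t,t+1]$ have rank at most $ae^{\Delta+t+1}$ and probability at most $e^{-t}$ each. Their total probability is therefore at most $\mu e^{\Delta+1}/W$. Summing over unit intervals on both sides of $S_g$,

$$
\sum_{x\in\Omega}P(x)e^{-|E(x)-S_g|/B}\le\mu\zeta,\qquad\zeta=\frac{2(B+1)e^{\Delta+1}}{W}.
$$

Define $Q_g(x)=P(x)e^{-|E(x)-S_g|/B}/\zeta$ on $\Omega$, and $Q_g=P$ elsewhere. Its total mass is at most one. Nonnegativity of relative entropy and Eq. (13) give

$$
I\ge\Big\langle\log\frac{Q_g(x)}{P(x)}\Big\rangle\ge-\mu\log\zeta-1.
$$

Substituting $\zeta=7e^{\Delta+1}\sqrt{\Lambda/\delta}/W$ and using $2+\log7<4$ proves Eq. (12). ∎

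For $N$ spins with $W\propto N$, and with $\delta$ and $\Delta$ fixed, the bound reads $I_T\ge\frac12\mu_T\log N-O(1)$. A single smoothly distributed field carries $\frac12\log N+O(1)$ nats [6, 13]. When the window holds nearly all the probability, no choice of interactions can do appreciably better.

The coefficient $\frac12$ cannot be raised. In model (c), $I_T\le\log L=\frac12\log N+O(1)$. Given $j$, the level is typically $Tj^2+O(j)$, so $\mu_T\to1/T\ge e^{-\delta}$. This is as close to one as we wish for small $\delta$.

The term $-\Delta$ cannot be dropped either. In the same model, multiply all weights by $1/N$ and give the remaining weight to $j=1$. The error stays $O(\log N)$ and $\mu_T\to1$, while $I_T\to0$. Equality of energy and entropy to leading order therefore does not by itself force the hidden variable to be informative.

***Discussion —*** Reference [4] showed that hidden variables can replace fine-tuning. For Gibbs mixtures, our results give a quantitative converse. When $W>L(\Delta+6)$, Eq. (5) limits the Zipfian temperatures to logarithmic measure

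$$
\delta\le\frac{2L^2(\Delta+6)}{W-L(\Delta+6)}.
$$

This holds along every ray in the space of couplings, however the other parameters are chosen. For $W\propto N$ and bounded error, a model with no hidden variable must be tuned to one part in $N$. The best possible tolerance then grows as $L^2$, and reaches order one at $L\sim\sqrt N$. The weaker requirement of an error $o(N)$ over a fixed temperature range can be met exactly when $L\to\infty$, however slowly. Comparing Eqs. (8) and (11) shows how much it matters that the variable is extrinsic: a logarithmic number of extrinsic bits does the work of an extensive number of equilibrated ones.

The results have limits. The additive constants make the lower bounds uninformative for the few decades of rank that present experiments resolve. The zipper models show that Eq. (5) is sharp, but we have proved their robustness only to a common rescaling of the couplings. Finally, tuning here refers to the couplings of a Gibbs model. Dynamical mechanisms with other natural parameters, such as the oscillatory models of Ref. [6], are not excluded.

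---

[1] T. Mora, A. M. Walczak, W. Bialek, and C. G. Callan, Proc. Natl. Acad. Sci. USA **107**, 5405 (2010).

[2] G. Tkačik, T. Mora, O. Marre, D. Amodei, S. E. Palmer, M. J. Berry, and W. Bialek, Proc. Natl. Acad. Sci. USA **112**, 11508 (2015).

[3] T. Mora and W. Bialek, J. Stat. Phys. **144**, 268 (2011).

[4] D. J. Schwab, I. Nemenman, and P. Mehta, Phys. Rev. Lett. **113**, 068102 (2014); arXiv:1310.0448.

[5] L. Aitchison, N. Corradi, and P. E. Latham, PLoS Comput. Biol. **12**, e1005110 (2016); arXiv:1407.7135.

[6] V. Ngampruetikorn, I. Nemenman, and D. J. Schwab, *Extrinsic vs intrinsic criticality in systems with many components*, arXiv:2309.13898.

[7] M. Alsan, *Extremality for Gallager's reliability function $E_0$*, arXiv:1312.4468.

[8] S. Gaubert, W. McEneaney, and Z. Qu, *Curse of dimensionality reduction in max-plus based approximation methods*, arXiv:1109.5241, which builds on P. M. Gruber's estimates for convex bodies.

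[9] V. Balasubramanian, Neural Comput. **9**, 349 (1997).

[10] E. Kushilevitz and N. Nisan, *Communication Complexity* (Cambridge University Press, 1997).

[11] C. Kittel, Am. J. Phys. **37**, 917 (1969).

[12] W. Li, IEEE Trans. Inf. Theory **38**, 1842 (1992).

[13] W. Bialek, I. Nemenman, and N. Tishby, Neural Comput. **13**, 2409 (2001).
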